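# On the Complexity of Reachability in Serverless Function Scheduling with Concurrency Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Functions-as-a-Service (FaaS), the language APP lets users rank the workers that may host a function. De Palma et al. showed that one can decide in linear time whether an APP script can place a function on a given worker, and that adding affinity and anti-affinity makes this problem PSPACE-complete. The linear bound assumes that nothing but the workers limits the simultaneous instances of a function. We ask what happens when functions have concurrency quotas.

We prove that quotas make reachability and co-occurrence PSPACE-complete without any (anti-)affinity, even for functions of unit size. With sizes in binary and the number of workers in the input, the same holds for the one-block script that runs First Fit on identical workers. In particular, it is PSPACE-complete to decide whether a given set of items, which may depart and return, can make First Fit use $k$ bins. For a fixed set of workers and binary sizes, we prove a trichotomy: the problems are linear if the graph of permitted priorities has no arcs, NP-complete if it has arcs but no cycle, and PSPACE-complete if it has a cycle.

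## 1 Introduction

A FaaS platform runs stateless functions on a pool of machines, called *workers*, and chooses a worker at each invocation. The language of Allocation Priority Policies (APP) [5] lets users control this choice. A script lists workers in order of preference, and a function overflows to a later worker when the earlier ones cannot take it.

De Palma, Giallorenzo, Mauro, Trentin, and Zavattaro [4] studied two verification problems for such scripts. *Reachability* asks whether a function can ever run on a given worker. *Co-occurrence* asks whether two functions can run there together. They proved that both problems are linear for APP and PSPACE-complete for its extension with affinity and anti-affinity. Giallorenzo, Mauro, and Zavattaro [6] recently found a similar boundary in Kubernetes, where their reachability problem is polynomial without affinity and PSPACE-complete with it.

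The linear bound rests on Lemma 1 of [4], which discards all workers except the target. Its proof invokes a function repeatedly until its own instances saturate every preferred worker. Hence the priorities of a script have no effect on the answer.

Platforms let users forbid this behaviour. In AWS Lambda, for example, one can bound the number of simultaneous instances of each function [1]. We call such a bound a *quota*. Suppose that a function of size 8 prefers a dedicated private worker of capacity 20 and falls back on a public one. Without quotas it can reach the public worker, and with quota 2 it cannot. We ask how hard verification becomes once we take quotas into account.

*Contributions.* After adding quotas to APP (Sec. 2), we prove three results. None uses affinity or anti-affinity, and every lower bound holds with all quotas equal to 1 and an empty initial configuration.

1. Reachability and co-occurrence are PSPACE-complete, even if all functions have size 1 and all workers have capacity 2 (Sec. 3).
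2. With sizes in binary, they remain PSPACE-complete when arbitrarily many identical workers are managed by the single block `workers: *`, `strategy: best_first` (Sec. 4). This is our main result. The block is the First Fit rule of dynamic bin packing, and we also obtain that deciding whether any invocation can fail under it is PSPACE-complete.
3. On a fixed set of workers, with sizes in binary, the graph of permitted priorities determines whether the problems are linear, NP-complete, or PSPACE-complete (Sec. 5). Two workers suffice for the last case, using APP's `max_concurrent_invocations` option.

## 2 APP with Quotas

We restate the semantics of [4, Appendix A] in compact form and add quotas.

Each worker has an integer *capacity* and each function a positive integer *size*. Numbers are written in binary. Each function $f$ also has a quota $q(f)\in\{1,2,\dots\}\cup\{\infty\}$. A *configuration* $C$ assigns to each worker $w$ a multiset $C(w)$ of functions, respecting capacities and quotas. We write $\|X\|$ for the total size of a multiset $X$. The *load* of $w$ is $\|C(w)\|$, and its *room* is its capacity minus its load. A function is *idle* if it has no instance in $C$.

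A script gives each function, through its tag, a list of *blocks*. We assume that `followup` clauses have been unfolded. A block consists of a list of workers (`*` lists all of them in a fixed order), a strategy (`any` or `best_first`), and optional `invalidate` conditions.

An *entry* of $f$ on $w$ is a pair $(b,w)$, where $b$ is a block of $f$ that lists $w$. The entry is *valid* if, after adding an instance of $f$ to $w$,

- the load of $w$ is at most its capacity;
- the load is at most $n\%$ of the capacity, if $b$ specifies `capacity_used` $n\%$;
- $w$ hosts at most $n$ instances, if $b$ specifies `max_concurrent_invocations` $n$.

An entry $(b,w)$ *precedes* $(b',w')$ if $b$ comes before $b'$, or if $b=b'$ is a `best_first` block that lists $w$ before $w'$. There are three kinds of transitions.

- $(\mathit{start},f,w)$ adds $f$ to $w$. It is enabled if $f$ has fewer than $q(f)$ instances and has a valid entry on $w$ that no valid entry precedes. We say that $f$ *lands* on $w$.
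- $(\mathit{done},f,w)$ removes an instance of $f$ from $w$. It is enabled whenever there is one. We say that we *stop* it.
- $(\mathit{fail},f)$ changes nothing. It is enabled if $f$ has fewer than $q(f)$ instances and no valid entry.

With all quotas infinite, this is the semantics of [4].

**Definition 1 (Reachability and co-occurrence).** The input consists of a script, sizes, capacities, quotas, and an initial configuration. $\mathtt{Reach}(f,w)$ asks whether some reachable configuration has $f$ on $w$. For $f\ne f'$, $\mathtt{CoOccur}(f,f',w)$ asks whether one has both $f$ and $f'$ on $w$. As in [4], the queried functions are not initially on $w$.

**Lemma 1.** *Both problems are in PSPACE, as is deciding whether a fail transition can ever occur.*

*Proof.* A configuration consists of one binary counter per function and worker, bounded by the capacity of the worker. We guess a run one transition at a time and apply Savitch's theorem [11]. ∎

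## 3 Reachability and Co-Occurrence with Unit Sizes

All our PSPACE lower bounds go through the following auxiliary system.

**Definition 2 (Ladder).** A *ladder* has *flags* $1,\dots,N$ and *rules* $r=(x,P,Z)$, where the *head* $x$ is a flag, $P\subseteq\{1,\dots,x-1\}$, and $Z\subseteq\{x+1,\dots,N\}$. Let
$$A_r=(\{1,\dots,x-1\}\setminus P)\cup Z.$$
A *state* is a set $S$ of flags. The rule $r$ is *enabled* in $S$ if $P\subseteq S$, $S\cap A_r=\emptyset$, and $x\notin S$. A step adds the head of an enabled rule or deletes any flag. A state is *reachable* if steps lead to it from $\emptyset$. The ladder is *solvable* if a reachable state contains $N$.

Thus a rule prescribes the lower flags exactly, and can test higher flags only for absence.

Consider a quantified Boolean formula $\Phi=Q_nv_n\cdots Q_1v_1\,\varphi$, where $\varphi$ is a conjunction of $h$ clauses. Deciding its truth is PSPACE-complete [12]. By adding an unused variable, we assume $Q_n=\forall$. Let $\Phi_i=Q_iv_i\cdots Q_1v_1\,\varphi$, with free variables $v_{i+1},\dots,v_n$.

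We define a ladder $\mathcal L_\Phi$. In increasing order, its flags are $c_1,\dots,c_h,d_0$, which have *level* 0, followed for $i=1,\dots,n$ by $l_i^0,l_i^1,a_i,e_i,d_i$, which have level $i$. The top flag $N$ is $d_n$. With $b$ ranging over $\{0,1\}$, the rules are:

- $(c_j,\emptyset,\{l_i^{1-b}\})$, whenever $v_i=b$ makes a literal of clause $j$ true;
- $(d_0,\{c_1,\dots,c_h\},\emptyset)$ and $(l_i^b,\emptyset,\emptyset)$;
- $(d_i,\{d_{i-1},l_i^b\},\emptyset)$, if $Q_i=\exists$;
- $(a_i,\{d_{i-1},l_i^0\},\{d_i\})$, $(e_i,\{a_i\},\emptyset)$, and $(d_i,\{d_{i-1},l_i^1,e_i\},\emptyset)$, if $Q_i=\forall$.

Choosing a value for a variable erases all work on the inner quantifiers. This idea comes from the pebbling reduction of Gilbert, Lengauer, and Tarjan [7].

**Lemma 2.** *$\mathcal L_\Phi$ is solvable if and only if $\Phi$ is true.*

*Proof.* For the left-to-right implication, say that $S$ *supports* an assignment $\alpha$ of $v_{i+1},\dots,v_n$ if $l_j^{\alpha(v_j)}\in S$ for all $j>i$. Every reachable $S$ satisfies the following invariant, for all supported assignments $\alpha$ of the variables above the level of the flag concerned:

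- if $c_j\in S$, then $\alpha$ satisfies clause $j$;
- if $d_i\in S$, then $\alpha$ satisfies $\Phi_i$;
- if $a_i\in S$ or $e_i\in S$, then $\alpha$ extended by $v_i=0$ satisfies $\Phi_{i-1}$.

Indeed, deletions only shrink the sets of supported assignments. Adding $l_i^b$ affects only the claims about flags of level below $i$, and these flags are absent. The rule for $c_j$ requires $l_i^{1-b}\notin S$, so every supported assignment has $v_i=b$. For each other rule, the claim about its head follows from the claims about $P$, extending $\alpha$ by $v_i=b$ when $l_i^b\in P$. The empty assignment is always supported, so $d_n\in S$ implies $\Phi$.

For the right-to-left implication, suppose that $\alpha$ satisfies $\Phi_i$, that $S$ has no flag of level at most $i$, and that its $l$-flags are exactly those of $\alpha$. We show by induction on $i$ that steps lead from $S$ to $S\cup\{d_i\}$.

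For $i=0$, add $c_h,\dots,c_1$ in this order, and then $d_0$. If $Q_i=\exists$, add a suitable $l_i^b$, obtain $d_{i-1}$ by induction, and add $d_i$. If $Q_i=\forall$, add $l_i^0$, obtain $d_{i-1}$, and add $a_i$. Then delete $l_i^0$ and $d_{i-1}$, add $e_i$, and delete $a_i$. Finally add $l_i^1$, obtain $d_{i-1}$, and add $d_i$. In every case, finish by deleting the auxiliary flags. ∎

We record a property of $\mathcal L_\Phi$. Each of $d_0,\dots,d_{n-1}$ lies in the set $P$ of exactly two rules. We call these flags *shared* and the two rules *twins*. Every other flag lies in the set $P$ of at most one rule, and each $P$ contains at most one shared flag. Moreover, when a rule is enabled, the head of its twin (if any) is absent.

**Theorem 1.** *In APP with quotas, $\mathtt{Reach}$ and $\mathtt{CoOccur}$ are PSPACE-complete, even if all sizes and quotas are 1, all capacities are 2, and the initial configuration is empty.*

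*Proof.* We encode $\mathcal L_\Phi$. There is a worker $\mathit{seat}(x)$ for each flag $x$. There is a worker $\mathit{gate}(r,r')$ for each pair of rules such that the head of $r'$ is in $A_r$ and $r'$ is not the twin of $r$.

Each block lists one worker. It is either *narrow*, with `max_concurrent_invocations` 1, or *wide*, with no condition. A narrow entry is invalid exactly when its worker is nonempty, and a wide one exactly when its worker hosts two functions.

Each gate has a *dummy* function, whose only entry is a wide one on that gate. Each rule $r=(x,P,Z)$ has a function $f_r$, called a *writer* of $x$, with these entries in order:

1. all gates of the form $\mathit{gate}(\cdot,r)$, narrow;
2. the seat of the shared flag in $P$, if any, wide;
3. the seats of the other flags in $P$, narrow;
4. all gates of the form $\mathit{gate}(r,\cdot)$, wide;
5. $\mathit{seat}(x)$, narrow.

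Let $S(C)$ be the set of flags $x$ such that $\mathit{seat}(x)$ hosts a writer of $x$. By item 5, it never hosts two.

Suppose that $f_r$ lands on $\mathit{seat}(x)$ from $C$. Then $f_r$ is idle in $C$, all its earlier entries are invalid, and $x\notin S(C)$. Each seat in item 3 is nonempty, and only a writer of its flag can be there. The seat in item 2 hosts two functions, which must be a writer of the shared flag and the function of the twin. Hence $P\subseteq S(C)$. Each $\mathit{gate}(r,r')$ hosts two functions, which must be its dummy and $f_{r'}$. So every writer of a flag in $A_r$ is on a gate or on the shared seat, and $S(C)\cap A_r=\emptyset$. Thus $r$ is enabled in $S(C)$. By induction, $S(C)$ is a reachable state for every reachable $C$.

Conversely, let $r$ be enabled in $S$. Suppose that the seat of each flag in $S$ hosts one of its writers and that nothing else runs. For each $\mathit{gate}(r,r')$, the function $f_{r'}$ is idle. We start the dummies of the gates that precede this gate in the list of $f_{r'}$, then $f_{r'}$, and then the dummy of this gate. If $r$ has a twin $r^*$, then $f_{r^*}$ is idle too. We start the dummies of all $\mathit{gate}(\cdot,r^*)$ and then $f_{r^*}$, which lands on the shared seat. Finally, we start the dummies of all $\mathit{gate}(\cdot,r)$ and then $f_r$, which lands on $\mathit{seat}(x)$. These stages fill disjoint sets of gates, so they do not interfere. Stopping the auxiliary instances completes the step. We simulate a deletion by stopping a writer.

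Since $Q_n=\forall$, the flag $N$ has a single writer $f$, and $\mathtt{Reach}(f,\mathit{seat}(N))$ holds exactly when $\mathcal L_\Phi$ is solvable. For co-occurrence, add a function whose only entry is a wide one on $\mathit{seat}(N)$. Lemmas 1 and 2 conclude the proof. ∎

## 4 Reachability and Co-Occurrence under First Fit

The previous reduction encodes the formula in the script. We now fix the script to be

```
- default:
  - workers: *
    strategy: best_first
```

and give the workers $w_1,\dots,w_k$ a common capacity. A worker *blocks* a function if its room is less than the size of the function. Each function lands on the first worker that does not block it.

**Theorem 2.** *For this script, with identical workers whose number is part of the input, binary sizes, all quotas 1, and an empty initial configuration, $\mathtt{Reach}$ and $\mathtt{CoOccur}$ are PSPACE-complete. So is deciding whether any function can land on the last worker.*

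We represent a flag by how far its small functions, called *tokens*, have travelled. Larger functions form *lids*, which fill a worker up to a chosen room. Since the workers are identical, we cannot tie a lid to a particular worker. Instead we use the fact that, if tokens occupy $j$ different workers, then one of them has travelled at least to $w_j$.

### 4.1 The Encoding

Let $\mathcal L_\Phi$ have $N$ flags, so $N\geq2$. Set
$$m_x=2N+2x+3,\qquad m=m_N=4N+3,\qquad B=m+2,\qquad s_x=B^x,$$
$$U=B^{N+1},\qquad \delta=4U,\qquad \Delta=(m-1)\delta,\qquad V=2m\Delta .$$

*Tokens.* For each flag $x$ there are $m_x$ interchangeable functions of size $s_x$, the *$x$-tokens*, or tokens of *class* $x$. The base-$B$ digits of the total size of a set of tokens count its tokens of each class. All tokens together have size less than $U$. If $\sigma_z$ is the total size of the tokens of classes below $z$, then $\sigma_z\le s_z-1$ and
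$$s_z-1-\sigma_z\ \ge\ s_x\qquad\text{for } 1\le x<z. \tag{1}$$

*Modes and lids.* A *mode* is a family of lids, and each lid has a *slack*.

- The *transport mode* of a flag $x$ has $m_x-3$ lids, each of slack $s_x-1$.
- The mode of a rule $r=(x,P,Z)$ has lids numbered $1,\dots,m_x-2$. Lid $j$ has slack $\|T_j\|+s_x-1$, where the *pattern* $T_j$ consists of one $x$-token and one $y$-token for each $y\in P$ with $j\le m_y$. The pattern $T_1$ also contains a second $x$-token and all tokens of the classes in $A_r$.

We compare patterns and sets of tokens by their number of tokens in each class. Since $m_y\le m_x-2$ for $y<x$, the patterns of $r$ together contain all tokens of classes below $x$ and all $x$-tokens but one. Every slack is less than $U$.

*Keys and bodies.* For each unordered pair of lids from different modes there is one function, a *key*, which belongs to both lids. If there are $t$ keys, their sizes are $V,2V,\dots,2^{t-1}V$. Every worker has capacity $K=2^{t+2}V$.

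Each lid also has a function of its own, its *body*. We choose the size of the body so that the body and the keys of the lid have total size $K$ minus the slack. A worker *hosts a lid* if it hosts all these functions. Lids of one mode are disjoint, while lids of different modes share a key and so cannot be hosted on two workers at once. Let $H$ be the total number of keys and bodies.

*Remaining functions.* We add the following.

| Name | Number | Size |
|---|---|---|
| shims | $m-1$ | $\delta$ |
| slabs | $m-1$ | $\Delta$ |
| covers | $m+H$ | $K-\Delta-\delta/2$ |
| $g$ | $1$ | $K-\Delta$ |

There are $k=2(m+H)+1$ workers. The instance has polynomially many functions and workers, and all numbers have polynomially many bits.

We call tokens, shims, and slabs *light*, and the other $k-m$ functions *heavy*. The following facts are immediate from the sizes.

- Shims and slabs have total size $m\Delta$, and all light functions have total size less than $V$.
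- Keys and light functions have total size less than $K/4$. Each body, each cover, and $g$ has size greater than $3K/4$.
- Every lid has a key, so $g$ is the largest function.
- The function $g$ and one slab fill a worker exactly.

### 4.2 From Runs to Ladders

**Lemma 3.** *A worker that has room less than $U$ and does not host $g$ hosts exactly one lid and, apart from it, only tokens.*

*Proof.* Its load exceeds $K/4$, so it hosts exactly one cover or body. Let $\gamma$ be its room and $\tau$ the total size of its tokens. Then $0\le\gamma+\tau<2U=\delta/2$. The sizes of keys, shims, and slabs are multiples of $\delta$. With a cover we would have $\gamma+\tau\equiv\delta/2\pmod\delta$, which is impossible.

So the worker hosts the body of a lid. Let $\rho$ be the slack of this lid and $\kappa$ the total size of its keys. Let $\kappa'$ be the total size of the keys on the worker, and $\lambda$ that of its shims and slabs. Then
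$$\gamma+\tau-\rho=\kappa-\kappa'-\lambda .$$
The left side lies strictly between $-U$ and $2U$, and the right side is a multiple of $4U$. Hence both vanish. Now $\lambda$ is a multiple of $V$ and less than $V$, so $\lambda=0$ and $\kappa'=\kappa$. Different sets of keys have different total sizes, so the keys on the worker are those of the lid. ∎

**Lemma 4.** *Suppose that an $x$-token is idle and that each of $w_1,\dots,w_{m_x-1}$ blocks it. Then $w_{m_x}$ does not block it. Moreover, for some rule with head $x$, the tokens on $m_x-2$ of the blocking workers form exactly the patterns $T_1,\dots,T_{m_x-2}$, in some order.*

*Proof.* By Lemma 3, at least $m_x-2$ of the blocking workers host lids. These lids belong to one mode, which is the transport mode of a flag $z$ or the mode of a rule with head $z$. Counting the lids of the mode shows that either $z>x$, or $z=x$ and it is the mode of a rule.

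Suppose that $z>x$. Only tokens of classes below $z$ fit beside a transport lid of $z$. By (1), they leave room at least $s_x$, so the worker does not block. Hence the mode is that of a rule.

Each of its lids $j\ge2$ has slack between $2s_z-1$ and $3s_z$, so no token of a class above $z$ fits beside it. By (1), its worker blocks an $x$-token only if it hosts two $z$-tokens. This requires at least $2(m_x-3)\ge4N+4>m$ tokens of class $z$, a contradiction.

So the mode is that of a rule with head $x$, and all its $m_x-2$ lids are on the blocking workers. No further lid can be hosted anywhere. By Lemma 3, the remaining blocking worker hosts $g$, and $w_{m_x}$ has room at least $U$.

Let $X_j$ be the set of tokens beside lid $j$. These tokens fit and their worker blocks, so
$$\|T_j\|\le\|X_j\|\le\|T_j\|+s_x-1 .$$
Write $\mathrm{low}(X)$ for the total size of the tokens in $X$ of classes at most $x$. Since $T_j$ omits an $x$-token, $\mathrm{low}(T_j)+s_x<B^{x+1}$. Hence $\|X_j\|$ and $\|T_j\|$ have the same digits above position $x$, and $\mathrm{low}(X_j)\ge\mathrm{low}(T_j)$.

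The sum $\sum_j\mathrm{low}(T_j)$ counts all tokens of classes at most $x$ except one $x$-token. One $x$-token is idle, so $\sum_j\mathrm{low}(X_j)$ cannot be larger. Therefore $\|X_j\|=\|T_j\|$ for every $j$, and comparing digits gives the claim. ∎

**Lemma 5.** *If a token can land on $w_m$, or any function can land on $w_k$, then $\mathcal L_\Phi$ is solvable.*

*Proof.* By Lemma 4, no $x$-token lands beyond $w_{m_x}$. When one lands on $w_{m_x}$, all other $x$-tokens are on earlier workers. Hence $w_{m_x}$ never hosts two $x$-tokens. Define
$$S(C)=\{x : w_{m_x}\text{ hosts an $x$-token in }C\}.$$

Suppose that an $x$-token lands on $w_{m_x}$ from $C$, and let $r=(x,P,Z)$ be the rule given by Lemma 4. We have just seen that $x\notin S(C)$. For $y\in P$, the $y$-tokens occupy $m_y$ different workers among $w_1,\dots,w_{m_y}$, so $y\in S(C)$. For $y\in A_r$, all $y$-tokens are on one worker, which cannot be $w_{m_y}$, so $y\notin S(C)$. Thus $r$ is enabled in $S(C)$. By induction, $S(C)$ is always a reachable state. A token on $w_m$ must have class $N$, which proves the first claim.

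Now suppose that $f$ lands on $w_k$, so that $k-1$ workers block it. If $f$ were light, each of them would have load greater than $K-\Delta>V$ and would host a heavy function. There are only $k-m$ heavy functions, so $f$ is heavy.

Since $f$ is idle, at least $m$ of the blocking workers host only light functions. Each has load greater than $\Delta$, because $f$ is no larger than $g$. The tokens have total size less than $\delta$, so shims and slabs contribute at least $\Delta$ to each of these loads. Only $m\Delta$ is available, so they contribute exactly $\Delta$ to each. Hence each of these workers hosts a token. Tokens occur only on $w_1,\dots,w_m$, so $w_m$ hosts one. ∎

### 4.3 From Ladders to Runs

**Lemma 6.** *If $\mathcal L_\Phi$ is solvable, then $g$ can land on $w_k$, and any given $N$-token and slab can co-occur on $w_m$.*

*Proof.* We use two procedures.

*Installing a lid.* Suppose that $w_1,\dots,w_{j-1}$ have room less than $U$, and that $w_j$ hosts only tokens, of total size at most the slack of the lid. Start the keys and the body of the lid. They all land on $w_j$, whose room is then less than $U$.

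*Transporting a $y$-token to $w_j$, for $2\le j<m_y$.* Suppose that only tokens run, that $w_1$ is empty, and that $w_2,\dots,w_{j-1}$ host only classes below $y$. Fill $w_1$ with $g$ and a slab. Install $j-2\le m_y-3$ transport lids of $y$ on $w_2,\dots,w_{j-1}$, which is possible since $\sigma_y\le s_y-1$. Start an idle $y$-token, which lands on $w_j$. Then stop all functions other than tokens.

For a state $S$, let $C_S$ have one $y$-token on $w_{m_y}$ for each $y\in S$, and nothing else. We simulate the ladder on these configurations. A deletion stops one token.

Let $r=(x,P,Z)$ be enabled in $S$. For each $y\in P$, in increasing order, transport one $y$-token to each of $w_{m_y-1},\dots,w_2$, in this order. Then transport one $x$-token to each of $w_{m_x-2},\dots,w_2$. These orders ensure the hypotheses of the procedure. Next start the tokens of $T_1$, which land on $w_1$. They are available because $S\cap A_r=\emptyset$ and $x\notin S$.

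Now $w_j$ hosts exactly $T_j$ for $j\le m_x-2$, and $w_{m_x-1}$ is empty. Install lid $j$ of $r$ on $w_j$, for $j=1,\dots,m_x-2$, leaving room $s_x-1$ on each. Start $g$ and a slab, which fill $w_{m_x-1}$. The last $x$-token then lands on $w_{m_x}$. Stopping the auxiliary instances gives $C_{S\cup\{x\}}$.

Hence $C_{\{N\}}$ is reachable. From there, transport $N$-tokens to $w_{m-1},\dots,w_2$ and start the last one on $w_1$. Each of $w_1,\dots,w_m$ now hosts one token, of size less than $\delta/2$. We finish in five phases.

1. For $j=m+H,\dots,m+1$, start $j-1$ covers. They land on $w_1,\dots,w_{j-1}$ and leave room less than $V$. Start an idle key or body, which lands on $w_j$. Stop the covers.
2. For $j=m,\dots,2$, put a cover and a slab on each of $w_1,\dots,w_{j-1}$ in turn, leaving room less than $\delta/2$. Start a shim, which lands on $w_j$. Stop the covers and slabs.
3. Start $g$, which lands on $w_1$. For $j=m,\dots,2$, start $j-2$ covers, which land on $w_2,\dots,w_{j-1}$. All workers before $w_j$ now have room less than $\Delta$. Start a slab, which lands on $w_j$, and stop the covers.
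4. Each of $w_1,\dots,w_{m+H}$ now has load greater than $\Delta+\delta/2$. Start all $m+H$ covers, which land on $w_{m+H+1},\dots,w_{k-1}$.
5. Stop $g$ and the shims. Restart the shims, which all land on $w_1$. Each of $w_1,\dots,w_m$ now has load $\Delta+s_N$, and each of $w_{m+1},\dots,w_{k-1}$ has load at least $V$. Start $g$, which lands on $w_k$.

After phase 3, an $N$-token and a slab share $w_m$. Functions of equal size are interchangeable, so we can choose which ones. ∎

*Proof of Theorem 2.* By Lemmas 2, 5, and 6, the truth of $\Phi$ is equivalent to each of the following: $g$ can land on $w_k$; some function can land on $w_k$; a given $N$-token and a given slab can co-occur on $w_m$. Lemma 1 gives the upper bounds. ∎

**Corollary 1.** *Given a finite set of items with binary sizes, a bin capacity at least the largest size, and an integer $k$, it is PSPACE-complete to decide whether some sequence of arrivals and departures makes First Fit use $k$ bins at once. Here the bins start empty, and an item may arrive again after it departs. Likewise, in the setting of Theorem 2, it is PSPACE-complete to decide whether any invocation can fail.*

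*Proof.* Every item fits in an empty bin. So First Fit can use $k$ bins at once exactly when an item can land in bin $k$. This happens exactly when an invocation can fail on $k-1$ workers. For membership in PSPACE, we may assume that $k$ is at most the number of items. ∎

## 5 Reachability and Co-Occurrence on a Fixed Set of Workers

Both reductions above use many workers. We now fix the workers and classify the problems by the priorities that scripts may express.

The *priority graph* of an instance has the workers as vertices. It has an arc $u\to w$, for $u\ne w$, if some function has an entry on $u$ that precedes one of its entries on $w$. We call $u$ a *predecessor* of $w$.

**Lemma 7.** *Suppose that $(\mathit{start},f,w)$ is enabled in $C$. Let $C'$ result from $C$ by removing instances from workers that are not predecessors of $w$, possibly including $w$. Then the transition is enabled in $C'$.*

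*Proof.* The quota condition still holds, and the entry $e$ used in $C$ is still valid. Let $e'$ be the first entry of $f$ on $w$ that is valid in $C'$. An entry on another worker that precedes $e'$ also precedes $e$. It was therefore invalid in $C$, and its worker is a predecessor of $w$, so it is invalid in $C'$. ∎

**Theorem 3.** *Fix a finite directed graph $G$ without loops. Consider the instances, with numbers in binary, whose workers are the vertices of $G$ and whose priority graph is a subgraph of $G$. On these instances, $\mathtt{Reach}$ and $\mathtt{CoOccur}$ are*

1. *decidable in linear time, if $G$ has no arc;*
2. *NP-complete, if $G$ has an arc and no directed cycle;*
3. *PSPACE-complete, if $G$ has a directed cycle.*

*The lower bounds hold with all quotas 1 and an empty initial configuration.*

*Proof.* **No arc.** A function below its quota can land on $w$ exactly when it has a valid entry on $w$. Validity survives the removal of instances, and we can always stop all instances. Hence the tests of [4, Theorems 1 and 2] apply, for any number of workers. For reachability, we check for a valid entry on the empty worker. For co-occurrence, we try both orders of the two functions on the empty worker.

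**No cycle.** For hardness, take an arc $u\to w$ and an instance of Subset Sum [9] with target $T$. Give $u$ capacity $T$ and $w$ capacity 2. Each number becomes a function of that size whose only entry is on $u$. A function $f$ of size 1 lists $u$ and then $w$. With all quotas 1, $f$ can reach $w$ exactly when some subset of the numbers sums to $T$. For co-occurrence, add a function of size 1 whose only entry is on $w$.

For membership in NP, order the workers $w_1,\dots,w_k$ so that all arcs go forward, and let $F$ be the number of functions. A *batch* is a sequence of consecutive transitions with the same label. We show that every reachable configuration is reachable by fewer than $(2F+1)^k$ batches.

Take a run without fail transitions, and give each function instance its own name. We process $w_k,\dots,w_1$ in turn. Suppose that the transitions on $w_{i+1},\dots,w_k$ already form $t$ batches. These cut the rest of the run into at most $t+1$ segments. In each segment we make three changes.

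- If an instance is both started and stopped on $w_i$ within the segment, we delete both transitions.
- We move the remaining stops on $w_i$ to the beginning of the segment, grouped by function.
- For each function, we postpone its remaining starts on $w_i$ to the time of the last of them.

The segment keeps its initial and final configurations. Each remaining start now occurs in a configuration obtained, by removing instances from $w_i$, from one where the same label occurred in the old run. Since $w_i$ is not a predecessor of any of $w_1,\dots,w_i$, Lemma 7 shows that the new sequence is a run.

The transitions on $w_i$ form at most $2F$ batches per segment. So the new count $t'$ satisfies $t'+1\le(2F+1)(t+1)$, which proves the bound. The length of a batch is at most a capacity, so we can guess all batches with their lengths in binary. By Lemma 7, a batch of starts is legal if its last start is enabled. Thus we can check the guess in polynomial time.

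**A cycle.** Number the workers of a directed cycle $0,\dots,\ell-1$, with $\ell\ge2$ and indices modulo $\ell$. The other workers are unused. We pass a state of $\mathcal L_\Phi$ around the cycle, performing one step at each worker.

We view states as vectors in $\{0,1\}^N$. An *operator* $o$ is a partial map from flags to $\{0,1\}^2$. It *leads from $a$ to $b$* if $(a_i,b_i)=o(i)$ on its domain and $a_i=b_i$ elsewhere. Each rule and each deletion is described by one operator. We also include the operator with empty domain.

Let $\omega$, $\pi_i$, and $\theta(u,i,\beta)$, for workers $u$, flags $i$, and $\beta\in\{0,1\}$, be distinct powers of $4F$ with positive exponents. Here $F$ is the number of functions defined below. We call these powers *digits*. Worker $u$ has capacity $D_u+3$, where
$$D_u=\omega+\sum_{i}\Big(\pi_i+\sum_{\beta}\big(\theta(u-1,i,\beta)+\theta(u,i,\beta)\big)\Big).$$
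Define $\mathrm{cell}(u,i,\alpha,\beta)=\pi_i+\theta(u-1,i,1-\alpha)+\theta(u,i,\beta)$. Each worker $u$ has the following functions, all with quota 1.

- The *bit* $(u,i,\beta)$ has size $\theta(u,i,\beta)$. Its first block lists $u$. Its second lists $u+1$ with `max_concurrent_invocations` $N$.
- The *seal* of $u$ has size 2. It lists $u$ and then $u+1$.
- The *helpers* of $u$ list only $u$. There is a *copy helper* of size $\mathrm{cell}(u,i,\alpha,\alpha)$ for each $i$ and $\alpha$. Each operator $o$ has a helper of size $\omega+\sum_{i\in\operatorname{dom}o}\mathrm{cell}(u,i,o(i))$. The *initial helper* has size $2+\omega+\sum_i(\mathrm{cell}(u,i,0,0)+\theta(u-1,i,0))$.

Worker 0 has two more functions. The *final helper* lists only 0 and has size $\omega+\mathrm{cell}(0,N,1,1)-1$. The *probe* has size 1 and lists 0 and then 1. The only priorities are the arcs of the cycle.

We say that worker $u$ *stores* $a$ if it hosts the seal of $u-1$ and all bits $(u-1,i,a_i)$.

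Suppose that $u$ has room at most 1. Every size is a sum of distinct digits plus an *offset* in $\{-1,0,1,2\}$, and the base is too large for carries. So the offsets on $u$ sum to 3 minus the room, and each digit of $D_u$ occurs exactly once.

The digit $\omega$ selects exactly one helper other than a copy helper. Each $\pi_i$ selects exactly one term $\mathrm{cell}(u,i,a_i,b_i)$, from this helper or from a copy helper. The remaining digits must come from bits. Hence $u$ hosts all bits $(u,i,1-b_i)$, and one of two cases holds:

- the selected helper is initial, and $b=0$;
- $u$ hosts all bits $(u-1,i,a_i)$, and $b$ equals $a$ or follows from it by one ladder step.

We prove by induction along a run that every stored state is reachable in the ladder. Suppose that $u+1$ stores $b'$, and consider the last start of the seal of $u$. No bit of $u$ has landed on $u+1$ since then. Otherwise, just after the last such landing, $u+1$ would host at most $N$ functions including the seal, and it could not host $N$ bits of $u$ now.

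So all bits $(u,i,b'_i)$ were already on $u+1$ when the seal started. At that time $u$ had room at most 1, so it hosted the bits $(u,i,1-b_i)$ for some $b$ as above. The quotas force $b'=b$. If the selected helper was initial, then $b=0$ is reachable. Otherwise, the offsets summed to at least 2 while the seal of $u$ was idle. The probe contributes at most 1, so the seal of $u-1$ was on $u$. Hence $u$ stored $a$, which is reachable by induction, and so is $b$.

If the probe lands on worker 1, then worker 0 is full without it, so the offsets there sum to 3. This requires the final helper and both seals. Thus worker 0 stores a state $a$ with $a_N=1$, and the ladder is solvable.

Conversely, suppose that $u$ stores $a$, that nothing else runs, and that $o$ leads from $a$ to $b$. Start the helper of $o$ on $u$, the copy helpers for $(i,a_i)$ with $i\notin\operatorname{dom}o$, and the bits $(u,i,1-b_i)$. They leave room 1 on $u$. Start the $N$ bits $(u,i,b_i)$ and then the seal of $u$, all of which land on $u+1$. Stop everything on $u$. Now $u+1$ stores $b$ and nothing else runs. The same procedure with the initial helper and no copy helpers stores the state $0$, starting from the empty configuration.

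If the ladder is solvable, we can therefore store a state $a$ with $a_N=1$, and move it to worker 0 using the empty operator. There, start the final helper, the copy helpers for $(i,a_i)$ with $i<N$, the bits $(0,i,1-a_i)$, and the seal of 0. They fill worker 0 exactly. The bit $(0,N,1)$ and then the probe land on worker 1. This proves hardness for both problems, and Lemma 1 gives membership. ∎

Under the script of Sec. 4 the priority graph is acyclic. Hence the number of workers in Theorem 2 cannot be fixed, unless NP = PSPACE.

## 6 Related Work and Discussion

The closest work is [4], from which we take the language, its semantics, and the two problems. Giallorenzo, Mauro, and Zavattaro [6] prove, in a model of Kubernetes, that affinity and one capacity suffice for PSPACE-completeness. Their model abstracts away preferences among feasible nodes. In both papers, the hardness proofs use affinity on a single machine, and the affinity-free fragments are tractable.

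Our lower bounds have a different source. Priorities let a function test that another worker is occupied. A quota turns the presence of a function on one worker into evidence of its absence from all others. Together they supply the positive and negative tests that affinity and anti-affinity provide directly. Either feature alone leaves the problems linear.

Dynamic bin packing was introduced by Coffman, Garey, and Johnson [3], who bound the worst-case performance of First Fit relative to an optimal packing. Boyar et al. [2] study the maximum resource problem, whose offline version amounts to ordering given items so that First Fit uses as many bins as possible. That problem has no departures, so its decision version is in NP. Corollary 1 settles the version in which items can depart and return. We know of no earlier complexity result for this version.

Saban and Sethuraman [10] prove that it is NP-complete to decide whether some arrival order gives an agent a specified object under serial dictatorship. Theorem 1 concerns a related process with departures, returns, and occupancy thresholds.

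Lemma 2 adapts the quantifier-by-quantifier method of [7]. Jonsson, Jonsson, and Lööw [8] prove a related PSPACE-hardness result for planning with acyclic dependencies. Encoding an exact cover in the digits of a sum, as we do in Sec. 5, goes back to Karp [9].

## 7 Conclusion and Future Work

Concurrency quotas make the verification of plain APP as hard as that of its affinity-aware extension. The table summarises the complexity of reachability and co-occurrence, with numbers in binary.

| Setting | Without quotas [4] | With quotas |
|---|---|---|
| No priorities | Linear | Linear |
| Fixed acyclic priority graph with an arc | Linear | NP-complete |
| Fixed priority graph with a cycle | Linear | PSPACE-complete |
| Unit sizes, any number of workers | Linear | PSPACE-complete |
| First Fit, any number of identical workers | Linear | PSPACE-complete |

Our First Fit reduction uses exponentially large sizes, and we leave open its complexity with sizes in unary. Our two-worker reduction uses `max_concurrent_invocations`, and we do not know whether two workers suffice without any `invalidate` condition.
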